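# Minimum Sliced Distance Estimation under High-Level Assumptions: A Short Proof of Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the main theorem of Fan and Park [2021], the asymptotic normality of the minimum sliced distance estimator. We keep their high-level assumptions: correct specification, uniform convergence, a well-separated interior parameter, norm-differentiability with a nonsingular limiting derivative, and a $\sqrt T$ bound and a central limit theorem at the true parameter. Their proof and the classical ones establish $\sqrt T$-consistency before linearizing the estimator. Ours omits that step. Once consistency is known, a single comparison with a least squares solution gives the linear expansion, by Pythagoras' theorem. The expansion, with a remainder measured relative to the sampling error, needs neither the $\sqrt T$ bound nor the central limit theorem.

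**Keywords:** Asymptotic Normality; Minimum Distance; Norm-Differentiability; Sliced Cramér Distance; Sliced Wasserstein Distance.

**JEL Codes:** C1; C13

## 1 Introduction

Likelihood methods can break down in structural models that are stochastically singular or whose support moves with the parameter. For such models, Fan and Park [2021] propose matching one-dimensional projections of the data to those of the model in a weighted $L_2$-distance. Their main result (Theorem 5.2 there, and Theorem 3.2 in the revision, Fan and Park [2024]) states that the resulting minimum sliced distance (MSD) estimator is asymptotically normal in correctly specified models satisfying six high-level assumptions. They prove it by expanding the criterion as a quadratic, bounding three remainder terms uniformly over shrinking neighborhoods, and invoking the rate theorem and the limit theorem of Andrews [1999].

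Our purpose is to prove the same result, under the same assumptions, as directly as possible. The idea is to measure approximation errors on a random scale that includes the quantity to be bounded. That quantity is the distance from the estimator to the solution of the linearized least squares problem. One comparison of criterion values shows that this distance is a vanishing fraction of the scale, and the conclusion follows by rearranging. No preliminary rate of convergence is derived, and no theorem on extremum estimators is used.

The argument is related to three strands of earlier work. First, the asymptotic theory of minimum distance estimation under norm-differentiability is due to Pollard [1980] and, in Hilbert spaces, Millar [1984]. The closest argument, and the shortest we know of, is the proof of Theorem 3.3 in Pakes and Pollard [1989]. It is written for finitely many moments but adapts to the present setting. After consistency, it has two steps: a comparison with the true parameter gives the $\sqrt T$ rate, and a comparison with the least squares solution gives the expansion. The second comparison and its use of orthogonality are theirs, and random normalizations already appear in their hypotheses. Our contribution is the observation that, on a suitable scale, the second comparison makes the first unnecessary.

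Second, general results for nonsmooth extremum estimators also begin with the rate; see Theorem 7.1 in Newey and McFadden [1994], Theorem 3.2.16 in van der Vaart and Wellner [1996], and Andrews [1999]. Hjort and Pollard [1993] avoid this step when the criterion is convex. Here the criterion need not be convex or even continuous.

Third, absorbing a small multiple of an unknown error into the other side of an inequality is a standard device for Z-estimators; see the proof of Theorem 5.21 in van der Vaart [1998]. Expansions with relative error have a deterministic counterpart in the theory of metric projections; see Shapiro [1987].

Section 2 sets up the estimator. Section 3 states the assumptions and results and explains the simplification. Section 4 concludes. Complete proofs are in Appendix A.

## 2 The General Framework

Let $\Psi\subset\mathbb R^{d_\psi}$ be the parameter space and $\psi_0\in\Psi$ the true parameter. For a sample $\{Z_t\}_{t=1}^T$ in $\mathbb R^d$ and a direction $u\in\mathbb S^{d-1}$, let $Q_T(s;u)$, $s\in\mathcal S$, be an empirical summary of $\{u^\top Z_t\}_{t=1}^T$. Let $\widehat Q_T(s;u,\psi)$ be its possibly random counterpart under the model. Quantile functions give the sliced Wasserstein distance, and distribution functions give the sliced Cramér distance. The deterministic population versions are $Q(s;u)$ and $Q(s;u,\psi)$. We suppress $(s,u)$ and write $Q_T$, $\widehat Q_T(\psi)$, $Q$, and $Q(\psi)$.

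Given a weight $w\ge0$ and the uniform distribution $\varsigma$ on $\mathbb S^{d-1}$, let $\mathbb H$ be the $L_2$ space with
$$
\langle f,g\rangle=\int_{\mathbb S^{d-1}}\int_{\mathcal S}f(s;u)\,g(s;u)\,w(s)\,\mathrm ds\,\mathrm d\varsigma(u),\qquad \|f\|^2=\langle f,f\rangle .
$$
We set $\|f\|=\infty$ for $f\notin\mathbb H$. Only differences of the four functions above enter the argument, so the functions themselves need not belong to $\mathbb H$.

The Euclidean norm is $|\cdot|$. For $F=(F_1,\dots,F_{d_\psi})^\top\in\mathbb H^{d_\psi}$, let $\langle f,F\rangle$ be the vector with entries $\langle f,F_j\rangle$, and let $\|F\|^2=\sum_j\|F_j\|^2$. Then $\|h^\top F\|\le|h|\,\|F\|$ for $h\in\mathbb R^{d_\psi}$. For positive and possibly random $a_T$, the notation $X_T=o_p(a_T)$ means $X_T/a_T\xrightarrow{p}0$. Like Fan and Park, we take estimators and suprema to be measurable.

An *MSD estimator* is any $\hat\psi_T\in\Psi$ satisfying
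$$
S_T(\hat\psi_T)\le\inf_{\psi\in\Psi}S_T(\psi)+o_p(T^{-1}),\qquad\text{where } S_T(\psi):=\|Q_T-\widehat Q_T(\psi)\|^2. \tag{2.1}
$$

**Assumption 2.1.** *The model is correctly specified: $Q=Q(\psi_0)$.*

This identity follows from the standing Assumption 2.1 of Fan and Park [2021] and is used in their proof. We need nothing else from that assumption. It allows us to write the sampling error at the true parameter as
$$
e_T:=Q_T-\widehat Q_T(\psi_0)=(Q_T-Q)-\big(\widehat Q_T(\psi_0)-Q(\psi_0)\big). \tag{2.2}
$$

## 3 Asymptotic Theory

### 3.1 Assumptions and Asymptotic Properties

Assumptions 3.1 to 3.6 are Assumptions 5.1 to 5.6 of Fan and Park [2021], written in the notation of $\mathbb H$.

**Assumption 3.1.** *(i) $\|Q_T-Q\|\xrightarrow{p}0$; (ii) $\sup_{\psi\in\Psi}\|\widehat Q_T(\psi)-Q(\psi)\|\xrightarrow{p}0$.*

**Assumption 3.2.** *$\psi_0$ is an interior point of $\Psi$, and for every $\epsilon>0$,*
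$$
\inf_{\psi\in\Psi:\,|\psi-\psi_0|>\epsilon}\|Q-Q(\psi)\|>0 .
$$

**Theorem 3.1** (Consistency). *Under Assumptions 2.1, 3.1, and 3.2, $\hat\psi_T\xrightarrow{p}\psi_0$.*

For a possibly random $\widehat D_T\in\mathbb H^{d_\psi}$, define the remainder
$$
\widehat R_T(\psi):=\widehat Q_T(\psi)-\widehat Q_T(\psi_0)-(\psi-\psi_0)^\top\widehat D_T .
$$

**Assumption 3.3.** *For every deterministic positive sequence $\tau_T\to0$,*
$$
\sup_{\psi\in\Psi:\,|\psi-\psi_0|\le\tau_T}\frac{\|\widehat R_T(\psi)\|}{T^{-1/2}+|\psi-\psi_0|}=o_p(1).
$$

The square of this ratio is the ratio in Assumption 5.3 of Fan and Park [2021], so the two conditions are equivalent.

**Assumption 3.4.** *(i) $\sqrt T\,\|Q_T-Q\|=O_p(1)$; (ii) $\sqrt T\,\|\widehat Q_T(\psi_0)-Q(\psi_0)\|=O_p(1)$; (iii) $\|\widehat D_T-D\|=o_p(1)$ for a deterministic $D\in\mathbb H^{d_\psi}$.*

**Assumption 3.5.** *For some positive semidefinite $2d_\psi\times2d_\psi$ matrix $V_0$,*
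$$
\sqrt T\begin{pmatrix}\langle Q_T-Q,\,D\rangle\\ \langle\widehat Q_T(\psi_0)-Q(\psi_0),\,D\rangle\end{pmatrix}\xrightarrow{d}N(0,V_0).
$$

**Assumption 3.6.** *The matrix $B_0:=\big(\langle D_i,D_j\rangle\big)_{i,j=1}^{d_\psi}$ is positive definite.*

**Theorem 3.2** (Linear expansion and asymptotic normality).

*(i) Under Assumptions 2.1, 3.1, 3.2, 3.3, 3.4 (iii), and 3.6,*
$$
\hat\psi_T-\psi_0=B_0^{-1}\langle e_T,D\rangle+o_p\big(T^{-1/2}+\|e_T\|\big).
$$

*(ii) Under Assumption 2.1 and Assumptions 3.1 to 3.6,*
$$
\sqrt T(\hat\psi_T-\psi_0)\xrightarrow{d}N\big(0,\,B_0^{-1}\Omega_0B_0^{-1}\big),\qquad \Omega_0=(I,\,-I)\,V_0\begin{pmatrix}I\\-I\end{pmatrix},
$$
*where $I$ is the $d_\psi\times d_\psi$ identity matrix.*

**Remark 3.1.** Part (ii) is Theorem 5.2 of Fan and Park [2021] with two misprints corrected. Their statement has $\sqrt n$ for $\sqrt T$, and a vector of ones in place of $I$. The latter makes no difference when $d_\psi=1$. When $d_\psi>1$, it would make $\Omega_0$ a scalar and the covariance incorrect in general. The matrix above is the one implied by Step 1 of their proof and used in their Corollary 6.1.

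### 3.2 Why No Preliminary Rate Is Needed

Let $\hat h=\hat\psi_T-\psi_0$, and let $h^*$ minimize $\|e_T-h^\top D\|^2$ over $h\in\mathbb R^{d_\psi}$. The classical proofs need the linearization to change the criterion at $\hat\psi_T$ by only $o_p(T^{-1})$. To obtain this, they first show that $\hat h=O_p(T^{-1/2})$.

A weaker bound suffices. With
$$
\sigma_T:=T^{-1/2}+\|e_T\|+|\hat h-h^*|,
$$
the linearization error is $o_p(\sigma_T^2)$ at both $\hat h$ and $h^*$, however slowly $\hat h$ tends to zero. Pythagoras' theorem then gives $|\hat h-h^*|=o_p(\sigma_T)$. A summand that is negligible relative to a sum is negligible relative to the other summands, and this is part (i). The $\sqrt T$ rate of the estimator is a consequence of the expansion, obtained when Assumptions 3.4 (i) and (ii) are added at the end.

## 4 Concluding Remarks

Under the high-level assumptions of Fan and Park [2021], asymptotic normality of the MSD estimator follows from consistency, one least squares comparison, and Slutsky's theorem. The proof uses only the inner product of $\mathbb H$, so under the same assumptions it applies to minimum distance estimation in any real Hilbert space. We have not revisited the verification of these assumptions in particular models, which is a separate part of their work. Misspecified models are not covered, since $\|e_T\|$ then need not tend to zero.

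## A Proofs in Section 3

### A.1 Proof of Theorem 3.1 (consistency)

This is the usual argument. By (2.2) and Assumption 3.1, $S_T(\psi_0)^{1/2}=\|e_T\|=o_p(1)$. The triangle inequality, Assumption 3.1, and (2.1) give
$$
\|Q-Q(\hat\psi_T)\|\le S_T(\hat\psi_T)^{1/2}+o_p(1)\le S_T(\psi_0)^{1/2}+o_p(1)=o_p(1).
$$
By Assumption 3.2, the left side is at least a positive constant on the event $|\hat\psi_T-\psi_0|>\epsilon$. Hence the probability of that event tends to zero. ∎

### A.2 Proof of Theorem 3.2 (asymptotic distribution)

Let $\lambda>0$ be the smallest eigenvalue of $B_0$, so that $\|h^\top D\|^2=h^\top B_0h\ge\lambda|h|^2$. Set
$$
\hat h=\hat\psi_T-\psi_0,\qquad h^*=B_0^{-1}\langle e_T,D\rangle,\qquad \sigma_T=T^{-1/2}+\|e_T\|+|\hat h-h^*| .
$$
We discard events whose probability tends to zero, such as $\|e_T\|=\infty$.

**Step 1: Pythagoras' theorem.** Since $\langle e_T-h^{*\top}D,\,D\rangle=0$, every $h\in\mathbb R^{d_\psi}$ satisfies
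$$
\|e_T-h^\top D\|^2-\|e_T-h^{*\top}D\|^2=\|(h-h^*)^\top D\|^2\ge\lambda|h-h^*|^2. \tag{A.1}
$$
Taking $h=0$ gives $|h^*|\le\lambda^{-1/2}\|e_T\|=o_p(1)$. As $\psi_0$ is interior, $\psi_0+h^*\in\Psi$ with probability tending to one. Moreover, both $|h^*|$ and $|\hat h|$ are at most $(1+\lambda^{-1/2})\sigma_T$.

**Step 2: The criterion at two points.** Let $h$ be either $\hat h$ or $h^*$. Then $h\xrightarrow{p}0$, by Theorem 3.1 or Step 1. Hence $\Pr(|h|>\tau_T)\to0$ for some deterministic $\tau_T\to0$; by Markov's inequality, $\tau_T=T^{-1}+(\mathbb E\min\{|h|,1\})^{1/2}$ will do. By the definition of $\widehat R_T$,
$$
Q_T-\widehat Q_T(\psi_0+h)=\big(e_T-h^\top D\big)-\big(h^\top(\widehat D_T-D)+\widehat R_T(\psi_0+h)\big).
$$
The first term on the right has norm at most $\|e_T\|+|h|\,\|D\|=O_p(\sigma_T)$. By Assumptions 3.3 and 3.4 (iii), the second has norm $o_p(T^{-1/2}+|h|)$, which is $o_p(\sigma_T)$. Taking squared norms,
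$$
S_T(\psi_0+h)=\|e_T-h^\top D\|^2+o_p(\sigma_T^2),\qquad h\in\{\hat h,h^*\}. \tag{A.2}
$$

**Step 3: The comparison.** Apply (A.1) at $h=\hat h$, then (A.2), then (2.1) together with $T^{-1}\le\sigma_T^2$:
$$
\lambda|\hat h-h^*|^2\le S_T(\hat\psi_T)-S_T(\psi_0+h^*)+o_p(\sigma_T^2)\le o_p(\sigma_T^2).
$$
Thus $\eta_T:=|\hat h-h^*|/\sigma_T\xrightarrow{p}0$. The definition of $\sigma_T$ gives
$$
|\hat h-h^*|=\frac{\eta_T}{1-\eta_T}\big(T^{-1/2}+\|e_T\|\big),
$$
which proves part (i).

For part (ii), (2.2) and Assumptions 3.4 (i) and (ii) give $\sqrt T\|e_T\|=O_p(1)$. Part (i) then reads
$$
\sqrt T(\hat\psi_T-\psi_0)=B_0^{-1}\sqrt T\langle e_T,D\rangle+o_p(1).
$$
By (2.2), $\sqrt T\langle e_T,D\rangle$ equals $(I,-I)$ times the vector in Assumption 3.5, so it converges in distribution to $N(0,\Omega_0)$. Slutsky's theorem completes the proof. ∎
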